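# SECOND ORDER EFFICIENT TESTS IN THE PARTIALLY LINEAR REGRESSION MODEL WITH CONVEX NUISANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We find the second order power envelope for tests of a scalar slope in the partially linear model when the two nuisance regressions are known only to be convex. The errors are normal and homoskedastic, and there are $P\le 7$ fixed controls, well spread over a cube. The envelope is taken over all tests that have level $\alpha$ for every convex pair, and is evaluated at each fixed convex pair with Hölder continuous Hessians. It falls short of the first order envelope by a multiple of $n^{-(8-P)/(2P+8)}$. The constant is the integral of a function of the two Hessians, defined by a variational problem. One test, tuned to a given local alternative but not to the unknown functions or variances, attains the envelope at all such pairs. With $P\ge8$ randomly sampled controls, even the first order envelope is unattainable if both Hessians are positive definite at some point.

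KEYWORDS: Partially linear regression, second order efficiency, power envelope, convexity, smoothing bias, bandwidth choice.

## 1. INTRODUCTION

Consider the partially linear regression model

$$Y_i=\beta X_i+\theta(Z_i)+\epsilon_i\ ;\quad X_i=g(Z_i)+\eta_i,\qquad i=1,\dots,n,\tag{1}$$

where $\beta$ is scalar, the $Z_i$ are fixed points of $\Upsilon=[0,1]^P$, and $\theta$ and $g$ are unknown. Kernel and series methods give $\sqrt n$ consistent estimates of $\beta$ that are efficient under normality, see Robinson (1988) and Donald and Newey (1994). First order theory cannot rank these methods.

Linton (1993) calculated the next term in the mean squared error of the local polynomial estimator. His formula depends on the curvature of the particular $\theta$ and $g$ that generated the data, and he used it to select a bandwidth. As he points out, the resulting standard of optimality covers only a narrow family of procedures. In the parametric theory of Pfanzagl (1980), by contrast, higher order bounds apply to all tests of a given level, at each parameter value.

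Later work widened the class of procedures by passing to a worst case. Golubev and Härdle (2000, 2002) obtained second order minimax results over Sobolev balls in partially linear models, and Dalalyan, Golubev and Tsybakov (2006) did so for a shift parameter. The second order term is then governed by the radius and order of the ball. Recent minimax results for (1), such as Hu and Simchi-Levi (2026), concern the leading rate. We know of no second order bound for this model that applies to every procedure and to each given pair $(\theta,g)$.

We obtain such a bound, and show that it is attained, by following up another of Linton's concluding remarks: concavity carries information about the sign of the bias. Suppose that $\theta$ and $g$ are convex. (Concave functions are covered by changing the sign of $Y$ or $X$.) Consider all tests of $\beta=\beta_0$ that have level $\alpha$ for every convex pair. Let $\pi_n$ be their greatest power against

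$$\beta=\beta_0+sc\sigma/\sqrt n,\qquad \sigma=\sigma_\epsilon/\sigma_\eta,\quad c>0,\quad s=\pm1,\tag{2}$$

at a fixed convex pair with Hölder continuous Hessians. For normal homoskedastic errors, $P\le7$, and a design with density $f$ in the sense of A1 below, we prove that

$$\pi_n=\Phi\big(c-z_\alpha-c^{4/(P+4)}\,\mathcal D\,n^{-\nu}\big)+o(n^{-\nu}),\qquad \nu=\frac{8-P}{2(P+4)},\tag{3}$$

$$\mathcal D=\int_\Upsilon\Lambda_s\Big(\frac{\nabla^2g(z)}{\sigma_\eta},\frac{\nabla^2\theta(z)}{\sigma_\epsilon}\Big)f(z)^{P/(P+4)}dz.\tag{4}$$

The function $\Lambda_s$ depends only on $P$ and $s$. A single test attains (3) at all such pairs, although it is given no bound on their derivatives.

Several ingredients come from earlier work. Dümbgen (2003), Cai, Low and Xia (2013) and Kwon and Kwon (2020) use shape restrictions to sign the bias in estimating a regression function. Cai, Low and Xia also measure performance function by function, to within a constant factor. Armstrong and Kolesár (2018) give optimal inference on linear functionals over convex classes. Their theory covers (1) conditionally on $X$, and so makes no use of a restriction on $g$. The bias treated here is bilinear in $\theta$ and $g$. Liu, Mukherjee and Robins (2020) show how to detect a bias of this kind, whereas we need to bound it from above. Our power bound uses a least favourable mixture, as in Elliott, Müller and Watson (2015), built from correlated local perturbations, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The duality between quadratic statistics and second moments is familiar from Donoho and Nussbaum (1990) and Ingster and Suslina (2003). The main new step is Lemma 4, which shows that this duality leaves no gap for convex functions.

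Section 2 describes an estimable bound on the bias, and section 3 lists the assumptions. Section 4 contains the expansions, section 5 the optimal test, and section 6 our conclusions. All proofs are in the Appendix.

We write $|\cdot|$ for Euclidean length or volume, $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm, and $\|\cdot\|_{op}$ for the operator norm. Functions are identified with their vectors of values at the design points where convenient. Throughout, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2. TEST STATISTICS

All boxes have sides parallel to the axes. For a box $Q$, let $n_Q$ be the number of design points in it, let $aQ$ be the concentric box with sides multiplied by $a$, and put $Q^+=6PQ$.

Choose coordinates in which $Q=[-1,1]^P$. Let $x_0=(-3,\dots,-3)$, and obtain $x_j$ by adding $6P$ to the $j$th coordinate of $x_0$. The translates $Q_j=Q+x_j$, $j=0,\dots,P$, lie in $Q^+$. Suppose that $Q^+\subset\Upsilon$, and that $Q$ and all the $Q_j$ contain design points. For $v\in\mathbb R^n$, let $\ell_v$ be the affine function whose value at the centroid of the design points in $Q_j$ is the mean of $v$ over those points. Define

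$$\omega_Q(v)=\frac3{n_Q}\sum_{Z_i\in Q}\{\ell_v(Z_i)-v_i\}.$$

LEMMA 1: *The linear functional $\omega_Q$ is well defined and vanishes on affine functions. For every convex $\phi$, we have $0\le\ell_\phi-\phi\le\omega_Q(\phi)$ on $Q$.*

We apply this on a partition that is graded towards the boundary, a device used for convex functions by Guntuboyina and Sen (2013). Divide $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$, and call a product of $P$ of the resulting intervals a dyadic box. Given a bandwidth $h$, put $k=h^{-P}$. Split each dyadic box $B$ with $|B|\ge(k/n)^{9/8}$ into $r_B^P$ congruent cells by dividing each side into

$$r_B=\lceil h^{-1}|B|^{1/(P+4)}\rceil+6P$$

equal parts. Discard the observations that lie in no cell.

Let $M$ be the projection that takes residuals from an affine regression within each cell and sets the discarded coordinates to zero. For convex $\phi$, Lemma 1 gives $\sum_{Z_i\in Q}(M\phi)_i^2\le n_Q\omega_Q(\phi)^2$. Hence, for convex $g$ and $\theta$,

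$$|g^TM\theta|\le\sum_Qn_Q\,\omega_Q(g)\,\omega_Q(\theta).\tag{5}$$

The left side is the smoothing bias of the least squares score. The right side can be estimated without bias under the null hypothesis. With $U=Y-\beta_0X$, we therefore define

$$T_0=sX^TMU-\sum_Qn_Q\,\omega_Q(X)\,\omega_Q(U)\ ;\qquad W=T_0\Big/\Big\{\sum_i(MX)_i^2(MU)_i^2\Big\}^{1/2}.$$

## 3. ASSUMPTIONS

A1. *There is a positive continuous density $f$ on $\Upsilon$ such that, for every $\delta>0$, $n_Q/(n\int_Qf)\to1$ uniformly over boxes $Q\subset\Upsilon$ with $|Q|\ge n^{\delta-1}$.*

This holds with probability one for a random sample from $f$, by Chernoff's bound applied to the boxes with corners on a grid of mesh $n^{-2}$. Our results are then conditional on the design.

A2. *The variables $\epsilon_1,\eta_1,\dots,\epsilon_n,\eta_n$ are independent with mean zero. For a given $L$, their variances lie in $[1/L,L]$ and their fourth moments are at most $3L^2$.*

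The second order results need the following stronger condition.

A2′. *A2 holds, with $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ and $\eta_i\sim N(0,\sigma_\eta^2)$.*

A test is called *valid* if its rejection probability at $\beta=\beta_0$ is at most $\alpha$ for all convex $\theta,g:\Upsilon\to\mathbb R$ and all variances allowed by A2′. This is a finite sample requirement, and it involves no smoothness. Smoothness is imposed only on the pair at which power is calculated.

A3. *The functions $\theta$ and $g$ are convex and twice differentiable on $\Upsilon$, and their Hessians are Hölder continuous with some positive exponent.*

A4. *$P\le7$, and $nh^{P+4}=b$, where $b=c/\sqrt n$.*

Under A4 we have $nh^4=bk$ and $ck/n=c^{4/(P+4)}n^{-\nu}$. Both $k$ and $n/k$ grow as powers of $n$.

## 4. ASYMPTOTIC EXPANSIONS

### 4.1. First Order Approximation for W

THEOREM 1. *Assume A2.*

(1.1) *If $\beta=\beta_0$ and $\theta,g$ are convex, then $E[T_0]\le0$ for every design and bandwidth for which $T_0$ is defined.*

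(1.2) *Under A1 and A4, $\limsup_n\sup\Pr[W>z_\alpha]\le\alpha$ at $\beta=\beta_0$. The supremum is over errors satisfying A2 and convex $\theta,g$ bounded by $L$ in absolute value.*

(1.3) *Under A1, A3 and A4, if $\beta-\beta_0=O(n^{-1/2})$, then*

$$W=\frac{s\sum_i\eta_i\{\epsilon_i+(\beta-\beta_0)\eta_i\}}{(\sum_i\eta_i^2\epsilon_i^2)^{1/2}}+o_P(1).$$

The statistic $W$ does not use $L$. At smooth pairs it has the limiting power of the infeasible least squares test, so the cost of guarding against every convex pair is of smaller order. We now calculate the least possible cost.

### 4.2. Second Order Bound on Power

Let $A_1,A_2$ be positive semidefinite $P$ by $P$ matrices, and let $D\subset\mathbb R^P$ be a cube. A *perturbation* for $(A_1,A_2)$ on $D$ is a uniformly bounded random pair of functions $\psi=(\psi_1,\psi_2)$ on $\mathbb R^P$ such that $\psi$ vanishes outside $D$, $E\psi\equiv0$, and each $x^TA_jx/2+\psi_j(x)$ is convex. Define

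$$\mathcal J_s(\psi)=\frac1{|D|}\Big\{s\,E\!\int\psi_1\psi_2-\frac14\sum_{j,l=1}^2\iint\big(E[\psi_j(x)\psi_l(y)]\big)^2dx\,dy\Big\},$$

$$\Lambda_s(A_1,A_2)=\sup_{D,\psi}\mathcal J_s(\psi).\tag{6}$$

The first term measures the spurious slope that the perturbation creates. The second measures how easily it can be detected.

Lemma 3 in the Appendix shows that $\Lambda_s$ is finite and continuous, and that it is positive exactly when both arguments are nonsingular. It also gives

$$\Lambda_s(A,aA)=\Lambda_s(I,aI)\,(\det A)^{2/(P+4)},\qquad a>0.$$

When the Hessians are proportional, $\mathcal D$ is therefore a weighted integral of a power of the Hessian determinant.

Let $\pi_n$ be the supremum, over valid tests, of the power against (2) at a given pair $(\theta,g)$ and given variances.

THEOREM 2. *Assume A2′ and A3.*

(2.1) *If $P\le7$ and A1 holds, then*

$$\pi_n\le\Phi\big(c-z_\alpha-c^{4/(P+4)}\mathcal Dn^{-\nu}\big)+o(n^{-\nu}).$$

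(2.2) *Let $P\ge8$, let the $Z_i$ be a random sample from a positive continuous density, and suppose that both Hessians are positive definite at some point. Then $\limsup\pi_n<\Phi(c-z_\alpha)$ with probability one.*

REMARK: The competing tests may be designed with knowledge of the true $\theta$, $g$ and variances. The bound also applies when $\theta$ and $g$ are polynomials. No use of higher order kernels can improve on it without violating the level at some convex pair.

## 5. SECOND ORDER OPTIMALITY AND BANDWIDTH CHOICE

Inequality (5) has the right order of magnitude, but nothing makes its constant the best one. We sharpen it on cubes whose side is a large multiple of $h$. A pilot sample of about $n^{1/5}$ observations estimates the Hessians. A finite dimensional convex program then selects, for each cube, a quadratic upper bound on the bias. The bound holds for all convex pairs whatever the pilot estimates are, and the pilot affects only its tightness.

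THEOREM 3. *Assume A1, A2′ and A4. There is a sequence of valid tests, depending only on the design and on $\beta_0,\alpha,L,c,s$, with the following property. For every pair satisfying A3, all variances allowed by A2′, and every $t>0$, the power against $\beta=\beta_0+st\sigma/\sqrt n$ is at least*

$$\Phi\big(t-z_\alpha-\max(t,c)\,\mathcal D\,k/n\big)-o(n^{-\nu}).$$

Taking $t=c$ and using (2.1) gives our main result.

COROLLARY: *Let $P\le7$ and assume A1 and A2′. Then (3) holds at every pair satisfying A3, and one sequence of valid tests attains it at all these pairs.*

REMARK: Inverting the tests gives a confidence set with coverage at least $1-\alpha$ for all convex pairs. Among such sets it minimises, up to $o(n^{-\nu})$, the probability of covering the false value $\beta-sc\sigma/\sqrt n$ at each pair satisfying A3.

The power in (3) is what first order theory predicts for a sample of size $n-2\mathcal Dk$. In the sense of Hodges and Lehmann (1970), the deficiency of the best test is thus $\{2\mathcal D+o(1)\}(n^{3/2}/c)^{P/(P+4)}$ observations. When $\mathcal D>0$, this is of order $n^{3/10}$ for one control and $n^{3/4}$ for four.

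The bandwidth in A4 is of order $n^{-3/(2P+8)}$. This is smaller than the order $n^{-2/(P+8)}$ that minimises the mean squared error of the local linear estimator, because bias affects one-sided power linearly. The same balance appears in the Edgeworth expansions of Nishiyama and Robinson (2000).

## 6. CONCLUSIONS

With normal homoskedastic errors and at most seven controls, convexity supports a second order efficiency theory of the parametric kind. There is a bound for all valid tests at each smooth pair of nuisance functions, it is determined by their curvature, and it can be attained without knowing them.

We have not evaluated $\Lambda_s$ in closed form. Theorem 3 is an existence result: its convex programs may be hard to solve, and its tuning sequences come from a diagonal argument. The explicit statistic $W$ is easy to compute and allows heteroskedastic non-normal errors, but we have established only its first order properties.

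## APPENDIX

Section A collects the lemmas, and section B proves the theorems. The letter $C$ denotes finite constants that may change from line to line. On $\mathbb R^{2n}$ we use the matrices

$$J=\begin{pmatrix}0&I\\I&0\end{pmatrix}\ ;\qquad\Sigma_t=I+\frac{st}{\sqrt n}J+\frac{t^2}n\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

Under A2′, $\Sigma_t$ is the covariance of $(X/\sigma_\eta,U/\sigma_\epsilon)$ when $\beta=\beta_0+st\sigma/\sqrt n$.

### A. PRELIMINARY LEMMAS

#### A1. *Properties of the Cells*

PROOF OF LEMMA 1. The simplex with vertices $x_j$ contains $[-3,3]^P$. The centroid $\bar z_j$ of the design points in $Q_j$ differs from $x_j$ by at most one in each coordinate. Hence $\max_ju^T\bar z_j\ge2\sum_p|u_p|$ for all $u$, so the centroids span a simplex containing $2Q$. In particular $\ell_v$ is well defined, and it reproduces affine functions.

By Jensen's inequality, the concave function $\ell_\phi-\phi$ is nonnegative at the centroids, and therefore on $2Q$. If $x,y\in Q$, then $y=x/3+2w/3$ with $w\in2Q$. Thus $(\ell_\phi-\phi)(x)\le3(\ell_\phi-\phi)(y)$. Now average over the design points $y\in Q$. ∎

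Let $v_Q^*$ be the largest absolute value of the means of $v$ over $Q,Q_0,\dots,Q_P$. Since $|\ell_v|\le v_Q^*$ on $Q$, we also have

$$|\omega_Q(v)|\le6v_Q^*\ ;\qquad\sup_Q|\phi|\le7\phi_Q^*\quad\text{for convex }\phi.\tag{7}$$

LEMMA 2: *Assume A1 and A4. The boxes $Q^+$ lie in $\Upsilon$ and have bounded overlap. For some $\delta>0$ and all large $n$, every cell has volume at least $n^{\delta-1}$. Only $o(k)$ observations are discarded. For $d=2^{-j}$, $j\ge1$, the cells outside $[d,1-d]^P$ number at most $\{q(d)+o(1)\}k$ and, for large $n$, satisfy*

$$\sum n_Q\,\mathrm{diam}(Q)^4\le q(d)\,bk,$$

*where $q(d)<\infty$ and $q(d)\to0$ as $d\to0$.*

PROOF. Since $r_B\ge6P$, each cell of $B$ has $Q^+\subset2B$. The boxes $2B$ lie in the interior of $\Upsilon$ and have bounded overlap.

The volume of a cell is at least a constant times $\min\{|B|^{4/(P+4)}/k,|B|\}$. The first entry is at least $n^{-1}(n/k)^{1/10}$. The second is at least $(k/n)^{9/8}$, and $9\nu/8<1$.

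The discarded region is covered by $O(\log^Pn)$ boxes of volume $2(k/n)^{9/8}$. By A1 it contains $o(k)$ points.

Finally, there are $O(\log^Pn)$ retained dyadic boxes, and

$$r_B^P\le C\{k|B|^{P/(P+4)}+1\}\ ;\qquad n|B|r_B^{-4}\le bk|B|^{P/(P+4)}.$$

The series $\sum_B|B|^{P/(P+4)}$ converges. Take $q(d)$ to be a multiple of its sum over the boxes outside $[d,1-d]^P$. ∎

The case $d=1/2$ covers all the cells. By A1 the counts in $Q,Q_0,\dots,Q_P$ are comparable, so (7) gives

$$n_Q\,\omega_Q(v)^2\le C\sum_{Z_i\in Q^+}v_i^2.\tag{8}$$

If $\phi$ has a bounded Hessian, then $|\omega_Q(\phi)|\le C\,\mathrm{diam}(Q)^2$ by (7) and Taylor's theorem.

#### A2. *Properties of the Variational Problem*

We use two facts about perturbations. They are uniformly Lipschitz, because they are bounded and become convex on adding a fixed quadratic. Their distributional Hessians satisfy $\nabla^2\psi_j\ge-A_j1_D$. The second fact allows us to add perturbations supported on non-overlapping sets.

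LEMMA 3: *$\Lambda_s$ is continuous, is nondecreasing in each argument, and is positive when both arguments are positive definite. For every invertible matrix $F$,*

$$\Lambda_s(F^TA_1F,F^TA_2F)=|\det F|^{4/(P+4)}\Lambda_s(A_1,A_2).$$

*Furthermore, $0\le\Lambda_s(A_1,A_2)\le C(\det A_1\det A_2)^{1/(P+4)}$.*

PROOF. Monotonicity is immediate. For positivity, take $\psi=\pm a(\chi,s\chi)$ with a random sign, a smooth bump $\chi$, and small $a$.

Next put $a=|\det F|^{1/2}$. The map $\psi\mapsto a\psi(F\cdot)$ changes $A_j$ into $aF^TA_jF$ and multiplies both terms of $\mathcal J_s$, taken per unit volume, by $a^2$. The new support is a parallelepiped, and independent copies on its translates fill all but a vanishing fraction of a large cube. Using also $F^{-1}$, we get $\Lambda_s(aF^TA_1F,aF^TA_2F)=a^2\Lambda_s(A_1,A_2)$. Scalar $F$ shows that $\Lambda_s$ is homogeneous of degree $2P/(P+4)$, and the stated identity follows.

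For the upper bound we may suppose that the $A_j$ are positive definite. Let $\Gamma$ be the covariance kernel of $\psi$, and put $y=\|\Gamma\|/|D|^{1/2}$. If $u^TA_ju\le r$, convexity gives

$$2\psi_j(x+u)-\psi_j(x+2u)-r\le\psi_j(x)\le\tfrac12\{\psi_j(x+u)+\psi_j(x-u)\}+r.$$

Average over $u$ with respect to the uniform density $w$ on this ellipsoid. By the Cauchy–Schwarz and Young inequalities,

$$E\!\int(w*\psi_j)^2\le\|\Gamma\|\,|D|^{1/2}\Big(\int w^2\Big)^{1/2},$$

and the same holds for the density of $2u$. Hence

$$|D|^{-1}E\!\int\psi_j^2\le C\{r^2+y(\det A_j)^{1/4}r^{-P/4}\}.$$

Minimising over $r$ gives $Cy^{8/(P+8)}(\det A_j)^{2/(P+8)}$. Therefore

$$\mathcal J_s(\psi)\le Cy^{8/(P+8)}(\det A_1\det A_2)^{1/(P+8)}-y^2/4,$$

and maximising over $y$ proves the bound. Continuity follows from this bound at singular pairs, and from monotonicity and homogeneity elsewhere. ∎

For the next lemma let $D=[-R/2,R/2]^P$ and $D'=(1+e)D$. Let $\mu$ put equal masses on finitely many points of $D'$. Let $\mu'$ equal $\mu$ on the interior of $(1-e)D$ and $2^{-P}\mu$ elsewhere, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu';\mathbb R^2)$. Write $M_D$ for the residual from affine regression in $L^2(\mu|_D)$.

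LEMMA 4: *Given $\bar A<\infty$ and $\delta>0$, there are $e\in(0,1/8)$, an arbitrarily large $R_0$, and $\delta'>0$ with the following property. Suppose that $R\in[R_0,2R_0]$, that $0\le A_j\le\bar AI$, and that $|\mu(S)-|S||\le\delta'$ for all boxes $S\subset D'$. Then there are a self-adjoint operator $G$, vanishing on affine pairs, and a number $\kappa\ge0$, such that*

$$\|G\|^2+\kappa\le R^P\{\Lambda_s(A_1,A_2)+\delta\},\tag{9}$$

*and, whenever both functions $x^TA_jx/2+\psi_j$ are convex on $D'$,*

$$s\int_D(M_D\psi_1)(M_D\psi_2)\,d\mu\le\langle\psi,G\psi\rangle+\kappa.\tag{10}$$

PROOF. *Duality.* Let $\mathcal F$ be the set of pairs $\psi$ that satisfy the convexity condition and are orthogonal in $L^2(\mu')$ to the affine pairs. The left side of (10) is a linear function $\mathcal L$ of $\psi\otimes\psi$. Let $\Gamma_*$ maximise $\mathcal L(\Gamma)-\|\Gamma\|^2/4$ over the closed convex hull of $\{\psi\otimes\psi:\psi\in\mathcal F\}$, which is a finite dimensional set. Put

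$$G=\Gamma_*/2\ ;\qquad\kappa=\mathcal L(\Gamma_*)-\|\Gamma_*\|^2/2.$$

The first order condition for the maximum is (10) on $\mathcal F$. Both sides are unchanged by adding affine functions, so (10) holds in general. Taking $\psi=0$ shows that $\kappa\ge0$.

The maximum equals $\|G\|^2+\kappa$. It therefore suffices to take a random $\psi\in\mathcal F$ with finitely many values, put $\Gamma=E[\psi\otimes\psi]$ and $y=R^{-P/2}\|\Gamma\|$, and prove that

$$R^{-P}\mathcal L(\Gamma)-y^2/4\le\Lambda_s(A_1,A_2)+\delta.\tag{11}$$

This $\psi$ has no prescribed bound, need not have mean zero, and need not vanish at the boundary. We convert it into a perturbation. We choose $e$, then $\rho\le e/(8P)$, then $R_0$, then $\delta'$. In this proof $C$ depends only on $P$ and $\bar A$.

*Moment bounds.* For any orthogonal projection $\Pi$ of rank $m$ in $L^2(\mu)$, Cauchy–Schwarz gives

$$E\!\int(\Pi\psi_j)^2d\mu\le C\sqrt m\,R^{P/2}y.\tag{12}$$

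If $S$ is a cube of side $r\ge1$ with $S^+\subset D'$, apply (7) after adding a quadratic centred in $S$. This gives

$$\sup_S|\psi_j|\le Cr^2+7(\psi_j)^*_S.\tag{13}$$

Take $m$ disjoint unit cubes of this kind. Apply (12) to the projection onto their indicators, and to each of the $P+1$ translated families. By (13), the integral of $E|\psi|^2$ over their union is at most $C(m+\sqrt mR^{P/2}y)$.

Covering $D$ shows that $R^{-P}\mathcal L(\Gamma)\le C(1+y)$. So (11) holds unless $y\le C$, which we now assume. Covering a collar gives

$$E\!\int_{D\setminus(1-4e)D}|\psi|^2d\mu\le C\sqrt e\,R^P.\tag{14}$$

Also, by (12), omitting $M_D$ changes $\mathcal L(\Gamma)$ by at most $CR^{P/2}$.

*Truncation.* Cover $D$ by cubes of side $\rho R$. By (12) and (13),

$$\sup_D|\psi|\le C\rho^2R^2+\zeta,\qquad E\zeta^2\le C_\rho R^{-P/2},$$

where $\zeta$ is a multiple of the largest local mean. Let $\mathcal E=\{\zeta\le\rho^2R^2\}$. Off $\mathcal E$ we have $\sup_D|\psi|\le C\zeta$, so

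$$E\Big[1_{\mathcal E^c}\int_D|\psi|^2d\mu\Big]\le C_\rho R^{P/2}.\tag{15}$$

On $\mathcal E$ we have $|\psi|\le C\rho^2R^2$ on $D$. The subgradient inequality over steps of length $\rho R$ then gives $|\nabla\psi_j|\le C\rho R$ on $(1-e)D$.

Let $0\le\chi\le1$ be smooth, equal to one on $(1-4e)D$ and supported in $(1-3e)D$, with first and second derivatives bounded by $C/(eR)$ and $C/(eR)^2$. Put $\psi^\circ=1_{\mathcal E}\chi\psi$. By the product rule,

$$\nabla^2\psi_j^\circ\ge-A_j-C(\rho/e)I.$$

Since $0\le E[1_{\mathcal E}\psi\otimes\psi]\le\Gamma$ as operators, the second moment kernel of $\psi^\circ$ has norm at most $\|\Gamma\|$. On the support of $\psi^\circ$ we have $\mu'=\mu$. Moreover, $\psi^\circ$ is bounded and Lipschitz, with constants that do not depend on $\mu$ or $\psi$. We may therefore replace $\mu$ by Lebesgue measure, both in this norm and in $E\int\psi_1^\circ\psi_2^\circ$, with an error that tends to zero with $\delta'$.

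*Centring.* Translate $\psi^\circ$ by an independent random vector whose density is smooth, is supported in $eD$, and has second derivatives of $L^1$ norm at most $C/(eR)^2$. This leaves $E\int\psi^\circ_1\psi^\circ_2$ unchanged. By Jensen's inequality it does not increase the norm of the second moment kernel.

The mean $\bar\psi$ of the translated pair has second derivatives bounded by $C\rho^2/e^2$. Also, $\int|\bar\psi|^2$ is at most the norm of that kernel, which is at most $CR^{P/2}$. Subtracting $\bar\psi$ does not increase the norm of the kernel, and produces a perturbation on $D$ for the matrices $A_j'=A_j+C(\rho/e)I$.

Together with (14) and (15), this bounds the left side of (11) by

$$\Lambda_s(A_1',A_2')+C\sqrt e+C_\rho R^{-P/2}+o(1)\qquad\text{as }\delta'\to0.$$

Since $\Lambda_s$ is uniformly continuous on bounded sets, (11) follows. ∎

#### A3. *Distributional Approximations*

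LEMMA 5: *Let $T=\sum_i\{\lambda_i(x_i^2-1)+u_ix_i\}$, where the $x_i$ are independent standard normal. Let $T$ have variance $v>0$ and third cumulant $\kappa_3$. If $\max\lambda_i^2\le C_0v/n$, then*

$$\sup_x|\Pr[T\le x\sqrt v]-\Phi(x)|\le C\{|\kappa_3|v^{-3/2}+n^{-1}\},$$

*where $C$ depends only on $C_0$.*

PROOF. Take $v=1$. The $m$th cumulant is

$$2^{m-1}(m-1)!\sum\lambda_i^m+2^{m-3}m!\sum u_i^2\lambda_i^{m-2},$$

which is at most $m!(2\max|\lambda_i|)^{m-2}$ in modulus. Let $\varphi$ be the characteristic function. For a small $a>0$ and $|t|\le a\sqrt n$, summing the cumulant series gives

$$|\varphi(t)|\le e^{-t^2/4}\ ;\qquad|\varphi(t)-e^{-t^2/2}|\le C(|\kappa_3||t|^3+t^4/n)e^{-t^2/4}.$$

Furthermore,

$$|\varphi(t)|=\prod_i(1+4\lambda_i^2t^2)^{-1/4}\exp\{-u_i^2t^2/(2+8\lambda_i^2t^2)\}$$

is nonincreasing in $|t|$, so it is exponentially small for $|t|\ge a\sqrt n$. By Esseen's inequality (Feller (1971), XVI.3), the supremum is at most $\int_{-n}^n|\varphi(t)-e^{-t^2/2}|\,|t|^{-1}dt+C/n$. ∎

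LEMMA 6: *Let $k\to\infty$, $k\le n$ and $b=c/\sqrt n$. Let $a\in\mathbb R^{2n}$ be a mean zero random vector made up of $O(k)$ independent blocks, each of squared length at most $Cb$. Let $K$ be its covariance, with $n$ by $n$ off-diagonal block $K_{12}$. Suppose that*

$$\Delta^2=c^2-2\{sb\,\mathrm{tr}K_{12}-\|K\|^2/4\}$$

*is bounded below by a positive constant. Then a test that has level $\alpha$ under $N(a,I)$ for every value of $a$ has power at most $\Phi(\Delta-z_\alpha)+o(k/n)$ under $N(0,\Sigma_c)$.*

PROOF. We first take the null distribution to be $N(0,I+K)$, and write $E_K$ for expectation under it. Let $\lambda_i$ be the eigenvalues of $(I+K)^{-1/2}\Sigma_c(I+K)^{-1/2}-I$. We have $\|K\|_{op}=O(b)$, $\mathrm{tr}K=O(kb)$ and $\mathrm{tr}J^3=0$. Therefore $\max|\lambda_i|=O(b)$ and

$$\tfrac12\sum\lambda_i^2=\Delta^2+O(kb^3+b^2)\ ;\qquad\Big|\sum\lambda_i^3\Big|+\sum\lambda_i^4=O(kb^3+b^2).$$

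These remainders are $o(k/n)$.

Up to a common constant, the logarithm of the likelihood ratio $\varrho$ is distributed as $\frac12\sum\lambda_ix_i^2/(1+\lambda_i)$ under the null, and as $\frac12\sum\lambda_ix_i^2$ under the alternative. The two variances and the difference of the means are all $\Delta^2+o(k/n)$. The third cumulants are $o(k/n)$. By Lemma 5, the level $\alpha$ test $\{\varrho>\varrho_0\}$ has power $\pi^*=\Phi(\Delta-z_\alpha)+o(k/n)$. Its critical region is symmetric about the origin, and $\varrho_0\le1/\alpha$ by Markov's inequality.

We next compare $N(0,I+K)$ with the mixture of the $N(a,I)$. Consider one block $a_B$, and let $\tilde a_B$ be normal with the same mean and covariance. Divide the difference of the two mixture densities by the standard normal density and expand in Hermite polynomials. The component of degree $m$ has squared norm

$$\|Ea_B^{\otimes m}-E\tilde a_B^{\otimes m}\|^2/m!.$$

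This vanishes for $m\le2$, and is at most $(Cb)^m$ otherwise. The block density of $N(0,I+K)$ is even and, for large $n$, at least half the standard normal density. Write the likelihood ratio of the mixture with respect to it as $1+w_B$. Then $E_Kw_B^2=O(b^3)$, and the even part of $w_B$ has second moment $O(b^4)$.

Put $1+w=\prod_B(1+w_B)$. By independence,

$$E_Kw^2=O(kb^3)\ ;\qquad E_K\Big(w-\sum w_B\Big)^2=O(k^2b^6).$$

The even part of $w$ thus has norm $O(\sqrt kb^2+kb^3)=o(k/n)$.

Any test with level $\alpha$ under the mixture has power at most $\varrho_0\alpha+E_K(\varrho-\varrho_0-\varrho_0w)_+$. This is at most

$$\pi^*-\varrho_0E_K[w1\{\varrho>\varrho_0\}]+\varrho_0E_K\big[|w|1\{|\varrho/\varrho_0-1|\le|w|\}\big].$$

Only the even part of $w$ contributes to the second term, which is therefore $o(k/n)$. Split the last expectation at $|w|=r=k^{1/3}b$, and apply Lemma 5 to $\log\varrho$. The expectation is at most

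$$Cr\{r+o(k/n)\}+E_Kw^2/r=O(k^{2/3}/n)+o(k/n)=o(k/n).\qquad∎$$

### B. PROOF OF THEOREMS

PROOF OF THEOREM 1

(1.1) Under the null, $X$ and $U$ are independent with means $g$ and $\theta$. Since $T_0$ is bilinear, the result follows from (5).

(1.2) Write $T_0=X^T(sI-N)U$. By Lemma 2 and (8), $N$ has rank $O(k)$ and bounded operator norm. Hence $\eta^TN\epsilon=O_P(\sqrt k)$. By Lemma 1 and (8), the terms of $T_0$ that are linear in the errors have variance $O(\Omega)$, where

$$\Omega=\sum_Qn_Q\{\omega_Q(g)^2+\omega_Q(\theta)^2\}.$$

Each $\omega_Q$ here is at most $6L$. On any fixed dyadic box it tends to zero uniformly, because bounded convex functions are uniformly Lipschitz on compact subsets of the interior. Thus $\Omega=o(n)$, and

$$T_0=E[T_0]+s\eta^T\epsilon+o_P(\sqrt n).$$

By A1, the affine regressions within cells are uniformly bounded operators in the maximum norm. Therefore $\sum_i\{(Mg)_i^4+(M\theta)_i^4\}=O(\Omega)$. Also

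$$E\sum_i((I-M)\eta)_i^4\le C\,\mathrm{tr}(I-M)=O(k),$$

and likewise for $\epsilon$. By Hölder's inequality, the squared denominator of $W$ is $\sum\eta_i^2\epsilon_i^2+o_P(n)$. All these bounds are uniform. The claim follows from (1.1), Chebyshev's inequality and Lyapunov's theorem.

(1.3) Under A3, Lemma 2 gives $\Omega=O(bk)=o(\sqrt n)$, so the deterministic term is negligible. The term $(\beta-\beta_0)X$ in $U$ adds $(\beta-\beta_0)\{s|\eta|^2+o_P(n)\}$ to $T_0$, and $o_P(n)$ to the squared denominator. ∎

PROOF OF THEOREM 2

(2.1) Define $h$ by A4, and put

$$A_1(z)=\sqrt{f(z)}\,\nabla^2g(z)/\sigma_\eta\ ;\qquad A_2(z)=\sqrt{f(z)}\,\nabla^2\theta(z)/\sigma_\epsilon.$$

By homogeneity, $\mathcal D=\int\Lambda_s(A_1(z),A_2(z))dz$.

Fix $\delta>0$. By Lemma 3, we can choose finitely many disjoint closed cubes $\Upsilon_l$, matrices $A_j^l$ with $A_j(z)-A_j^l$ positive definite on $\Upsilon_l$, and perturbations $\psi^l$ for $(A_1^l,A_2^l)$ on cubes $D_l$ centred at zero, such that

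$$\sum_l|\Upsilon_l|\,\mathcal J_s(\psi^l)\ge\mathcal D-\delta.$$

If $\mathcal D=0$, no cubes are needed.

Fill $\Upsilon_l$, apart from a vanishing fraction, with translates of $hD_l$. On the translate centred at $z_0$, place an independent copy of

$$h^2f(z_0)^{-1/2}\psi^l\{(z-z_0)/h\}.$$

Let $a=(a_1,a_2)$ be the sum of all these. For large $n$, the strict inequalities between the matrices ensure that both

$$g+\sigma_\eta a_1\qquad\text{and}\qquad\theta+(\beta-\beta_0)g+\sigma_\epsilon a_2$$

are convex, with $\beta$ as in (2). Use them as nuisance functions under the null. Centre $(X/\sigma_\eta,U/\sigma_\epsilon)$ at its mean under the alternative. It is then $N(a,I)$ under these nulls and $N(0,\Sigma_c)$ under the alternative.

Each block has squared length $O(nh^{P+4})=O(b)$. By A1 and the Lipschitz property, a block in $\Upsilon_l$ contributes $b^2|D_l|\{\mathcal J_s(\psi^l)+o(1)\}$ to $sb\,\mathrm{tr}K_{12}-\|K\|^2/4$. There are $\{1+o(1)\}k|\Upsilon_l|/|D_l|$ such blocks. Hence $\Delta\to c$ and

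$$\Delta\le c-(ck/n)\{\mathcal D-\delta-o(1)\}.$$

Apply Lemma 6 and let $\delta\to0$.

(2.2) Take a cube on which both Hessians are positive definite, and fill it with cubes of side $n^{-1/P}$. Call a small cube $S$ occupied if $\frac12S$ contains a design point. By the bounded differences inequality and the Borel–Cantelli lemma, with probability one the number of occupied cubes is eventually at least a positive multiple of $n$.

On each occupied cube take a rescaled copy of a fixed smooth bump that equals one on $\frac12S$. Multiply it by a constant so that its squares sum to $\delta b$ over the design, and call the result $a_S$. Its Hessian is $O(\sqrt{\delta b}\,n^{2/P})$, which is $O(\sqrt\delta)$ because $P\ge8$.

For small $\delta$, the blocks $\pm(a_S,sa_S)$ with independent signs therefore preserve convexity. Each contributes $b^2(\delta-\delta^2)$ to $sb\,\mathrm{tr}K_{12}-\|K\|^2/4$. So $\Delta$ eventually stays in a compact subset of $(0,c)$. Apply Lemma 6 with $k=n$. ∎

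PROOF OF THEOREM 3

Let $\mathcal P_m$ be the convex pairs whose Hessians are bounded by $mI$ and are Hölder continuous with exponent $1/m$ and constant $m$. For each $m$ we construct tests that, for all $n\ge n_m$, are valid and have power at least

$$\Phi\{t-z_\alpha-\max(t,c)(\mathcal D+1/m)k/n\}$$

for all pairs in $\mathcal P_m$, all allowed variances and all $0<t\le m$. Take $n_m$ increasing, use the $m$th test when $n_m\le n<n_{m+1}$, and never reject when $n<n_1$. Every pair satisfying A3 belongs to $\mathcal P_m$ for all large $m$, so this proves the theorem.

Fix $m$. We choose a small $\delta$, a small dyadic $d$, then $e$ and a large $R_0$ from Lemma 4, and finally a small $\gamma\in(0,1/2)$. In Lemma 4 we take $\bar A=m(2L\max f)^{1/2}$. These constants are held fixed as $n\to\infty$.

*Step 1: The pilot.* Divide $\Upsilon_0=[d,1-d]^P$ into about $n^{1/5}$ equal cubes, and set aside one observation from each. On these observations, fit quadratics to $X$ and $U$ by least squares within subcubes of side about $1/\log n$. On $\mathcal P_m$, the fitted Hessians have bias $O((\log n)^{-1/m})$ and polynomially small variance. They are thus uniformly consistent on $\Upsilon_0$, and the residual variances are consistent too.

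Round the Hessians to a finite $1/n$-net of $\{0\le B\le mI\}$, and the variances to a finite $1/n$-net of $[1/L,L]$. Call the results $\tilde B_j(z)$ and $\tilde\sigma_j^2$, $j=1,2$.

We condition on the pilot, and count its observations as discarded. Every box used below that meets $\Upsilon_0$ has diameter $O(h)=o(n^{-1/(5P)})$. It therefore loses at most $2^P$ points, and the consequences of A1 are unaffected.

*Step 2: The statistic.* Put $V=(V_1,V_2)=(X/\tilde\sigma_1,U/\tilde\sigma_2)$. Keep the cells of section 2 outside $\Upsilon_0$. Call them outer cells, and put $Q'=Q$ for them. Divide $\Upsilon_0$ into inner cubes $Q$ of side $Rh$, where $R\in[R_0,2R_0]$. For these, let $z_Q$ be the centre, $Q'=(1+e)Q$ and $f_Q=n_Q/(n|Q|)$. Let $M$ now refer to this partition.

For an inner cube, apply Lemma 4 in the coordinates $(z-z_Q)/h$, with mass $R^P/n_Q$ at each design point and $A_j=\sqrt{f_Q}\,\tilde B_j(z_Q)/\tilde\sigma_j$. Its condition on $\mu$ holds for large $n$ by A1. This gives $G_Q$ and $\kappa_Q$.

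Write $\langle u,v\rangle_Q=\sum_iw_{Qi}u_i^Tv_i$, where $w_{Qi}$ is $1$ in the interior of $(1-e)Q$, is $2^{-P}$ on the rest of $Q'$, and is zero elsewhere. Let $p_Q=(p_{Q1},p_{Q2})$ be the pair of quadratic forms in $z-z_Q$ with Hessians $\tilde B_j(z_Q)/\tilde\sigma_j$. For every cell put

$$\Omega_Q(V)=n_Q\{\omega_{Q'}(V_1)^2+\omega_{Q'}(V_2)^2\}.$$

For inner cells define

$$T_Q=s\sum_{Z_i\in Q}\{M(V_1-p_{Q1})\}_i\{M(V_2-p_{Q2})\}_i-\langle V-p_Q,G_Q(V-p_Q)\rangle_Q-b\kappa_Q-\gamma\Omega_Q(V),$$

and for outer cells define

$$T_Q=s\sum_{Z_i\in Q}(MV_1)_i(MV_2)_i-\Omega_Q(V).$$

Finally, let

$$T=\sum_QT_Q+\lambda_1|MV_1|^2+\lambda_2|MV_2|^2.$$

This is a polynomial of degree two in $V$. Write its quadratic part as $V^THV$ with $H$ symmetric, and choose $\lambda_1,\lambda_2$ so that both diagonal blocks of $H$ have trace zero. Put

$$\hat\tau_j^2=|MV_j|^2/\mathrm{tr}M\ ;\qquad\hat S=\mathrm{diag}(\hat\tau_1I,\hat\tau_2I)\ ;\qquad\hat v=2\|\hat SH\hat S\|^2.$$

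The test rejects when $T>z'\sqrt{\hat v}$, where $z'=z_\alpha+\gamma k/n$.

*Step 3: Deterministic bounds.* Write $H=sJ/2-N$, and at first omit the terms in $\lambda_j$. Since $\sum_Qw_{Qi}\le1$, Cauchy–Schwarz applied to each matrix entry shows that the forms $\langle\cdot,G_Q\cdot\rangle_Q$ together contribute a matrix of squared norm at most $\sum\|G_Q\|^2$. By (8), the rest of $N$ has bounded operator norm. Its rank is at most a constant times the number of cells and discarded observations. Hence

$$\|N\|\le\Big(\sum\|G_Q\|^2\Big)^{1/2}+C\big[k\{R_0^{-P}+q(d)+o(1)\}\big]^{1/2},\tag{16}$$

with $C$ independent of the tuning constants. In particular, $\|N\|^2=O(k)$ by (9), and $\|N\|_{op}=O(1)$ by bounded overlap.

It follows that $\lambda_j=O(\sqrt{k/n})$. Removing the trace of a block with a multiple of $I$ cannot increase its norm. Using $M$ in place of $I$ changes the result by $O(|\lambda_j|\sqrt k)=o(\sqrt k)$. So these bounds also hold for the final $N$.

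Let $\phi=EV$ and $\xi=V-\phi$, and write

$$T=T(\phi)+u^T\xi+\xi^TH\xi.$$

Suppose that $\phi$ is a convex pair, and put $\Omega=\sum_Q\Omega_Q(\phi)$. On an inner cube apply (10) to $\psi(x)=h^{-2}\sqrt{f_Q}\,(\phi-p_Q)(z_Q+hx)$, and multiply by $nh^{P+4}=b$. This gives $T_Q(\phi)\le-\gamma\Omega_Q(\phi)$. On an outer cell, Lemma 1 gives $T_Q(\phi)\le-\Omega_Q(\phi)/2$. The terms in $\lambda_j$ are $o(1)\Omega$.

Each $T_Q$ is unchanged by adding affine functions. By Lemma 1, its gradient at $\phi$ has squared length $O(\Omega_Q(\phi))$, plus $O(n_Qh^4)$ for an inner cube. For large $n$, uniformly over all convex pairs and all values of the pilot, we thus have

$$T(\phi)\le-\gamma\Omega/2\ ;\qquad|u|^2\le C(\Omega+bk).\tag{17}$$

Now consider the alternatives with $(\theta,g)\in\mathcal P_m$ and $t\le m$. Here $\phi$ has bounded Hessians. For every value of the pilot, Taylor's theorem and Lemma 2 give

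$$|T(\phi)|+|u|^2+|M\phi_1|^2+|M\phi_2|^2=O(bk).\tag{18}$$

When the pilot errors tend to zero, $\phi-p_Q$ is within $o(h^2)$ of an affine pair on each inner $Q'$. In that case

$$T(\phi)\ge-b\sum\kappa_Q-C_m\{\gamma R_0^4+q(d)+o(1)\}bk,\tag{19}$$

with $C_m$ independent of the tuning constants. By (9) and Lemma 3, we then also have

$$\sum(\|G_Q\|^2+\kappa_Q)\le k\{\mathcal D+\delta+o(1)\}.\tag{20}$$

*Step 4: Studentisation.* Put $\tau_1=\sigma_\eta/\tilde\sigma_1$, $\tau_2=\sigma_\epsilon/\tilde\sigma_2$ and $S=\mathrm{diag}(\tau_1I,\tau_2I)$. The test depends on the pilot coordinates only through the pilot estimates. We may therefore treat $\xi$ as $N(0,S\Sigma_tS)$, where $t=0$ under the null.

Let $v=2\|SHS\|^2$. This is of exact order $n$, and the diagonal blocks contribute $O(k)$ to it. Put $\Delta_j=|M\xi_j|^2/(\tau_j^2\mathrm{tr}M)-1$. If $\zeta_j$ is the component of $\xi_j$ in the direction $M\phi_j$, then

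$$-\zeta_j^2\le|MV_j|^2-|M\xi_j|^2\le\zeta_j^2+2|M\phi_j|^2.$$

With probability $1-O(1/n)$, we have $\zeta_j^2\le C\log n$ and $\Delta_j^2\le C(\log n)/n$. Since $\hat v$ increases in each $\hat\tau_j$, on this event

$$\sqrt{\hat v}\ge\sqrt v\,\{1+(\Delta_1+\Delta_2)/2-o(k/n)\}.$$

Under (18), the corresponding upper bound holds as well. Define

$$T^*=T-z'\sqrt v\,(\Delta_1+\Delta_2)/2.$$

Outside an event of probability $O(1/n)$, rejection implies $T^*>\sqrt v\{z'-o(k/n)\}$. Under (18), rejection is implied by $T^*>\sqrt v\{z'+o(k/n)\}$.

The statistic $T^*$ is again quadratic in $\xi$. Its matrix differs from $H$ by multiples of $M$ of size $O(n^{-1/2})$ in the diagonal blocks. We use that $J^2=I$, $\mathrm{tr}J=0$, $\|N\|^2=O(k)$ and $\mathrm{tr}(I-M)=O(k)$, and that the diagonal blocks of $N$ have trace zero. These show that $\mathrm{tr}(SHS)^3$, $\mathrm{tr}\{(SHS)^2J\}$ and $\mathrm{tr}(H_{jj}M)$ are all $O(k)$. Therefore

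$$E[T^*]=T(\phi)+\frac{st}{\sqrt n}\mathrm{tr}(SHSJ)+O(n^{-1/2}),$$

$$Var[T^*]=v+u^TS\Sigma_tSu+o(k)\ ;\qquad|\kappa_3(T^*)|\le C(k+\sqrt n+|u|^2).$$

By Lemma 5, the normal approximation to $T^*$ has error at most

$$o(k/n)+C\min\{|u|^2n^{-3/2},\,n^{-1/2}\}.\tag{21}$$

*Step 5: Level.* Let $t=0$, let $\phi$ be any convex pair, and put $y=\min(\Omega/\sqrt n,1)$. By (17), for large $n$ the standardised rejection threshold is at least

$$\frac{z_\alpha+\gamma k/(2n)+c_1\Omega/\sqrt n}{1+C\Omega/n},$$

where $c_1>0$. For large $n$ this ratio increases with $\Omega$. Evaluating it at $\min(\Omega,\sqrt n)$ shows that it is at least $z_\alpha+c_2(k/n+y)$, where $c_2>0$. The error (21) is $o(k/n+y)$.

The rejection probability is therefore at most $\alpha$ for all large $n$, uniformly over convex pairs, variances and values of the pilot.

*Step 6: Power.* Put $\tilde N=SNS/(\tau_1\tau_2)$. The matrix $SHS$ is a positive multiple of $sJ/2-\tilde N$, and $\|J/2\|^2=n/2$. The squared sine of its angle with $sJ$ is thus at most $2\|\tilde N\|^2/n$. Hence

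$$\frac{st\,\mathrm{tr}(SHSJ)}{\sqrt{nv}}\ge t\,(1-2\|\tilde N\|^2/n)^{1/2}.$$

By (18) and (21), the conditional power is at least

$$\Phi\Big(t-z'-\frac{t\|\tilde N\|^2}n+\frac{T(\phi)}{\sqrt v}\Big)-o(k/n).$$

For every value of the pilot, this is $\Phi(t-z_\alpha)-O(k/n)$. A set of pilot values of probability $o(1)$ therefore costs only $o(k/n)$.

Off such a set the pilot errors tend to zero, so $\tau_j\to1$ and $v/n\to1$. By (16), (19) and (20), and since $b/\sqrt n=c/n$ and $\kappa_Q\ge0$,

$$\frac{\gamma k}n+\frac{t\|\tilde N\|^2}n-\frac{T(\phi)}{\sqrt v}\le\max(t,c)\frac kn\Big[\mathcal D+\delta+C_m\big\{(R_0^{-P}+q(d))^{1/2}+\gamma R_0^4\big\}+o(1)\Big].$$

Choosing $\delta$, $d$, $R_0$ and $\gamma$ in the stated order makes the bracket smaller than $\mathcal D+1/(2m)$ for large $n$. This gives the required power. ∎
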